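# PAC-Bayes & Matrix Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider linear classifiers on matrices with margin $\gamma$, where the examples are bounded in the Schatten $p$-norm and $p\ge 3$. We prove three things, each for a fixed stochastic error rate:

(1) If the prior may range over classifiers with non-commuting matrix outputs, a margin implies a PAC-Bayes bound with divergence $O(p/\gamma^2)$ in every dimension. This order is optimal.

(2) With any ordinary prior, the divergence must be of order $\gamma^{-p}$ in high dimension. Matrix priors can thus be exponentially stronger than ordinary ones, and the gap is never more than exponential.

(3) For every unitarily invariant norm, a matrix prior achieves divergence $O(d^2/\gamma^2)$, where $d$ is the shattering dimension of the diagonal problem at margin $\gamma/4$.

## 1 Introduction

A PAC-Bayes bound certifies a stochastic classifier whose distribution is close in KL-divergence to a prior fixed in advance. Langford and Shawe-Taylor [12] showed that a Euclidean margin $\gamma$ always supplies such a classifier. Their posterior adds $\epsilon$ to the training error and has divergence about $\gamma^{-2}\ln(1/\epsilon)$, whatever the dimension. They concluded that PAC-Bayes bounds can see the small sample complexity of large margin classifiers.

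That paper also distinguishes flavors of margin, according to the norms used for weights and features. We ask whether its conclusion survives when these are matrices and the norms depend on the spectrum. For the Schatten $p$-norm, Rademacher and online arguments give sample complexity $O(p/\gamma^2)$, just as for vectors [10]. Does some prior match this?

The answer depends on what a prior may be.

1. An *ordinary* prior is any distribution over classifiers, linear or not. Every such prior pays order $\gamma^{-p}$.
2. A *matrix* prior is a distribution over classifiers whose outputs are matrices. An explicit one pays order $p/\gamma^2$.

In the second case the stochastic classifier is still an everyday randomized predictor. Matrix outputs appear only in its certificate.

The closest earlier work concerns one-way communication, which is tied to the existence of good priors [8]. For vectors, Andoni, Błasiok and Filtser [2] give private-coin protocols costing $O(\gamma^{-2}\log(N/\gamma))$ for $l_p$ examples and $d^{O(\log\log d)}\log^2N$ for symmetric norms. Our bounds cover matrices and do not involve the dimension $N$. The hidden matching problem [9] gives a lower bound of order $\gamma^{-p/2}$ for ordinary priors at fixed $p$, which is half the exponent proved here. Livni and Moran [15] showed that PAC-Bayes bounds fail for thresholds, where there is no margin.

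Quantum information has been used to bound generalization before [1, 5], and our PAC-Bayes inequality is Catoni's argument [6] combined with Tropp's use of Lieb's theorem [20]. The contribution is the prior to which it is applied, together with the proof that no ordinary prior can replace it.

We state the results first, then build the matrix prior, then treat ordinary priors, and finish with a bound for the unrandomized classifier.

## 2 Matrix Margin Implies PAC-Bayes Bound

### 2.1 Notation and theorems

Fix a norm $\|\cdot\|$ on $\mathbb R^N$ which is invariant under permutations and sign changes, scaled so that $\|(1,0,\dots,0)\|=1$. An *example* is a real symmetric $N\times N$ matrix $\mathbf x$ whose eigenvalue vector has norm at most 1, with a label $y=\pm1$. A *weight matrix* is a symmetric $\mathbf w$ whose eigenvalue vector has dual norm at most 1. We fix measurable eigendecompositions
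$$\mathbf w=\sum_i w_i\,u_iu_i^{T},\qquad \mathbf x=\sum_j x_j\,v_jv_j^{T}.$$
In the Schatten $p$ case the two norms are $l_p$ and $l_q$, with $1/p+1/q=1$. This case includes non-symmetric matrices: replace $\mathbf x$ by $2^{-1/p}\left(\begin{smallmatrix}0&\mathbf x\\ \mathbf x^T&0\end{smallmatrix}\right)$, and do the same for $\mathbf w$ with $q$. Norms and inner products are preserved.

The *margin* of $\mathbf w$ on $(\mathbf x,y)$ is $y\operatorname{tr}(\mathbf{wx})$. For a sample $S\sim D^m$, let $\hat e_\gamma(\mathbf w)$ be the fraction of $S$ with margin below $\gamma$. Let $e(\mathbf w)$ be the probability under $D$ of a margin at most 0. Throughout, $0<\gamma\le1$ and $0<\epsilon<1/2$. We write
$$\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\quad\text{for }a<b,$$
and set $\mathrm{kl}(a\|b)=0$ otherwise. Functions of symmetric matrices act on eigenvalues, $\operatorname{sign}0=0$, and $\tau$ is the trace divided by the size of the matrix.

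A *matrix classifier* $h$ maps each $\mathbf x$ to a symmetric matrix $h(\mathbf x)$ with eigenvalues in $[-1,1]$. The size of this matrix may depend on $h$. A *matrix prior* is a distribution $P$ over matrix classifiers. A *posterior* $R$ assigns to each draw from $P$ a positive semidefinite matrix of the same size, with $E_P\,\tau(R)=1$. Its divergence and its error probability on an example are
$$\mathrm{KL}(R)=E_P\,\tau(R\ln R),\qquad e_R(\mathbf x,y)=E_P\,\tau\!\left(R\,\frac{I-y\,h(\mathbf x)}2\right).$$
The true error $e_R$ is the mean of $e_R(\mathbf x,y)$ under $D$.

The prior is *ordinary* if all matrices are $1\times1$. Then $R=dQ/dP$ for a distribution $Q$, and we recover the usual $\mathrm{KL}(Q\|P)$ and $e_Q$. Priors may depend on the norm, $N$, $\gamma$ and $\epsilon$, but not on $D$ or $S$.

**Theorem 2.1** *In the Schatten $p$ case with $p>2$, let*
$$C_p=\frac{2\pi\,(p+2)(p-1)}{p^2\sin\frac{\pi}{p-1}}.$$
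*There are a matrix prior and posteriors $R(\mathbf w)$ with $\mathrm{KL}(R(\mathbf w))\le C_p\gamma^{-2}\ln\frac1\epsilon$, such that $R(\mathbf w)$ errs with probability at most $\epsilon$ on every example where $\mathbf w$ has margin at least $\gamma$. For every $D$,*
$$\Pr_{S\sim D^m}\left(\forall\mathbf w:\ \mathrm{kl}\big(\hat e_\gamma(\mathbf w)+\epsilon\,\|\,e_{R(\mathbf w)}\big)\le\frac{\frac{C_p}{\gamma^2}\ln\frac1\epsilon+\ln\frac{m+1}\delta}{m}\right)\ge1-\delta .$$

**Theorem 2.2** *In the Schatten $p$ case with $p>2$, let $k<\gamma^{-p}$ be a positive integer, and let $N$ be large enough in terms of $p,\gamma,k,\epsilon$. For every ordinary prior $P$ there is a distribution $D$, on which some $\mathbf w$ always has margin at least $\gamma$, such that*
$$e_Q\le\epsilon\quad\Longrightarrow\quad \mathrm{KL}(Q\|P)\ge k\,\mathrm{kl}(\epsilon\|\tfrac12)-\ln2 .$$

### 2.2 Discussion

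The inequality $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$ gives $C_p\le\frac94\big(p+\frac1{p-2}\big)$. Hence $C_p\le3p$ for $p\ge3$. For large $p$ the constant is close to $2p$.

The stochastic classifier of Theorem 2.1 is easy to run. With $T=2(1+2/p)\gamma^{-2}\ln(1/\epsilon)$, it draws independent Poisson counts with means
$$\mu_\pm=T\left(\frac{\operatorname{tr}|\mathbf x|^p}{p}+\frac{\operatorname{tr}(|\mathbf w||\mathbf x|)\pm\operatorname{tr}(\mathbf{wx})}2\right).$$
It predicts the label with the larger count, and breaks ties with a fair coin.

Theorem 2.2 limits what the usual PAC-Bayes bound can certify. Suppose that
$$\mathrm{kl}(\hat e_Q\|e_Q)\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta}m$$
holds and implies $e_Q\le1/4$. Its right side is then at most $\mathrm{kl}(0\|\frac14)=\ln\frac43$. On the distribution of Theorem 2.2 this forces $m\ge0.45k$.

For instance, take $p=16$, $\gamma=0.25$, $\epsilon=\delta=0.05$ and no margin errors. Theorem 2.1 certifies error below $1/4$ from 11,000 examples. In sufficiently high dimension, every ordinary prior needs more than $1.9\times10^9$ on some such distribution.

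## 3 Main Full Result

Theorem 2.1 is one case of a general construction. It asks for a description of the problem in terms of eigenvalues alone, and then handles the eigenvectors at no extra cost. Write $\psi(f)=(1+f)\ln(1+f)-f$.

**Theorem 3.1** *Let $(\Xi,\nu)$ be a finite measure space. Suppose that each $\mathbf x$ is measurably assigned sets $B_1,\dots,B_N\subseteq\Xi$, and each $\mathbf w$ is assigned integrable functions $f_1,\dots,f_N\ge0$. Put $c_{ij}=\int_{B_j}f_i\,d\nu$. Assume that, for all $\mathbf w$, $\mathbf x$ and permutations $\pi$,*

1. $c_{ij}\le|w_ix_j|$ *and* $\sum_i\big(|w_ix_{\pi(i)}|-c_{i\pi(i)}\big)\le\eta$,
2. $\sum_j\nu(B_j)\le\beta$,
3. $\sum_i\int\psi(f_i)\,d\nu\le\kappa$.

*If $\gamma>\eta$, there are a matrix prior and posteriors $R(\mathbf w)$ which err with probability at most $\epsilon$ on every example of margin at least $\gamma$, and*
$$\mathrm{KL}(R(\mathbf w))\le\frac{2(1+2\beta)\,\kappa}{(\gamma-\eta)^2}\ln\frac1\epsilon .$$

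The use of a shared Poisson process follows the channel simulation literature [14].

**Proof.** Fix $T>0$. The prior draws marks $(\zeta_1,\sigma_1),\dots,(\zeta_n,\sigma_n)$ from a Poisson process on $\Xi\times\{\pm1\}$, with intensity $NT\nu$ for each sign. Each mark votes on its own factor of $(\mathbb R^N)^{\otimes n}$:
$$s_\zeta(\mathbf x)=\sum_{j:\,\zeta\in B_j}\operatorname{sign}(x_j)\,v_jv_j^T,\qquad V(\mathbf x)=\sum_{l=1}^n\sigma_l\;I\otimes\cdots\otimes s_{\zeta_l}(\mathbf x)\otimes\cdots\otimes I .$$
The classifier is $h(\mathbf x)=\operatorname{sign}V(\mathbf x)$. The posterior is
$$R=e^{-Z}\bigotimes_{l=1}^n\big(I+F_{\zeta_l,\sigma_l}\big),\qquad F_{\zeta,\sigma}=\sum_{i:\,\operatorname{sign}w_i=\sigma}f_i(\zeta)\,u_iu_i^T,$$
where $Z=T\sum_\sigma\int\operatorname{tr}F_{\zeta,\sigma}\,d\nu(\zeta)$.

We first describe $R$ in the product basis formed from an arbitrary orthonormal basis $(b_j)$ of $\mathbb R^N$. Applying $\tau$ averages the diagonal entry over independent uniform indices $j_1,\dots,j_n$. The triples $(j_l,\zeta_l,\sigma_l)$ then form a Poisson process with intensity $T\nu$ for each pair $(j,\sigma)$. The corresponding diagonal entry of $R$ is
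$$e^{-Z}\prod_l\big(1+b_{j_l}^TF_{\zeta_l,\sigma_l}b_{j_l}\big).$$
This is the likelihood ratio of the Poisson process whose intensity is multiplied by $1+b_j^TF_{\zeta,\sigma}b_j$. In particular $E_P\,\tau(R)=1$. We use this description in two different bases.

*In the eigenbasis of $\mathbf w$*, the matrix $R$ is diagonal. So $\mathrm{KL}(R)$ is the divergence between two Poisson processes:
$$\mathrm{KL}(R)=T\sum_{i:\,w_i\ne0}\int\psi(f_i)\,d\nu\le T\kappa .\tag{1}$$

*In the eigenbasis of $\mathbf x$*, the matrix $V(\mathbf x)$ is diagonal, and each triple contributes $+1$, $-1$ or $0$ to its diagonal entry. Thus for every bounded $g$,
$$E_P\,\tau\big(R\,g(V(\mathbf x))\big)=E\,g(N_+-N_-),\tag{2}$$
where $N_\pm$ are independent Poisson counts. With $O_{ij}=(u_i^Tv_j)^2$, their means satisfy
$$\mu_+-\mu_-=T\sum_{i,j}O_{ij}\operatorname{sign}(w_ix_j)\,c_{ij},\qquad \mu_++\mu_-\le T\Big(2\beta+\sum_{i,j}O_{ij}c_{ij}\Big).$$
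The matrix $O$ is doubly stochastic, so it is an average of permutation matrices by Birkhoff's theorem. Also $\operatorname{tr}(\mathbf{wx})=\sum_{i,j}O_{ij}w_ix_j$, and $\sum_i|w_ix_{\pi(i)}|\le1$ for every $\pi$ by duality. Assumption 1 now gives
$$\big|\mu_+-\mu_--T\operatorname{tr}(\mathbf{wx})\big|\le T\eta,\qquad\mu_++\mu_-\le T(1+2\beta).\tag{3}$$

Take an example of margin at least $\gamma$, say with $y=1$. By (2), Chernoff's bound and (3), its error probability is at most
$$\Pr(N_+\le N_-)\le e^{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2}\le\exp\left(-\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\right)\le\exp\left(-\frac{T(\gamma-\eta)^2}{2(1+2\beta)}\right).$$
Choose $T$ to make this equal to $\epsilon$, and apply (1). ∎

### 3.1 Proof of Theorem 2.1

We use two standard facts. The first is a consequence of Lieb's concavity theorem, obtained by iterating [20, Corollary 3.3]. For a fixed symmetric $H$ and independent bounded random symmetric matrices $X_i$,
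$$E\,\tau\exp\Big(H+\sum_iX_i\Big)\le\tau\exp\Big(H+\sum_i\ln Ee^{X_i}\Big).\tag{4}$$
The second is change of measure. If $G$ is a bounded symmetric matrix depending on the draw from $P$, then
$$E_P\,\tau(RG)\le\mathrm{KL}(R)+\ln E_P\,\tau(e^G).\tag{5}$$
To see this, shift $G$ by a constant so that $E_P\,\tau(e^G)=1$. Then sum the inequality $rg\le r\ln r-r+e^g$ over pairs of eigenvalues of $R$ and $G$, weighted by the squared inner products of their eigenvectors.

**Lemma 3.2** *Let each draw from $P$ assign a loss matrix $0\preceq L(z)\preceq I$ to each labeled example $z$. Let $\hat\ell_R$ and $\ell_R$ be the means of $E_P\,\tau(RL(z))$ over $S$ and $D$. Fix $K\ge0$. With probability at least $1-\delta$, for all $j\in\{0,\dots,m\}$ and all $R$ with $\mathrm{KL}(R)\le K$ and $\hat\ell_R\le j/m+\epsilon$,*
$$\mathrm{kl}\big(\tfrac jm+\epsilon\,\|\,\ell_R\big)\le\Delta:=\frac{K+\ln\frac{m+1}\delta}m .$$

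**Proof.** Fix $j$ with $a=j/m+\epsilon<1$, the other cases being trivial. Let $b>a$ solve $\mathrm{kl}(a\|b)=\Delta$, and put $\lambda=\ln\frac{b(1-a)}{a(1-b)}$. Define
$$A=E_{z\sim D}\,e^{-\lambda L(z)},\qquad G=-m\ln A-\lambda\sum_{z\in S}L(z).$$
By (4), $E_S\,\tau(e^G)\le1$ for each draw from $P$. So $E_P\,\tau(e^G)\le(m+1)/\delta$, except with probability $\delta/(m+1)$. On this event, (5) gives
$$-E_P\,\tau(R\ln A)-\lambda a\le\Delta$$
for all the posteriors in question.

Jensen's inequality in the eigenbasis of $A$ gives $E_P\,\tau(R\ln A)\le\ln E_P\,\tau(RA)$. Since $e^{-\lambda L}\preceq I-(1-e^{-\lambda})L$, we obtain
$$-\ln\big(1-(1-e^{-\lambda})\ell_R\big)-\lambda a\le\Delta .$$
The left side increases strictly with $\ell_R$, and equals $\mathrm{kl}(a\|b)=\Delta$ at $\ell_R=b$. Hence $\ell_R\le b$. A union bound over $j$ finishes the proof. ∎

**Proof of Theorem 2.1.** Apply Theorem 3.1 with
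$$\Xi=(0,1),\qquad d\nu=\theta^{p-1}d\theta,\qquad B_j=(0,|x_j|),\qquad f_i(\theta)=|w_i|\,\theta^{1-p}.$$
Each vote is then a decision stump applied to the spectrum of $\mathbf x$. We have $c_{ij}=|w_ix_j|$, so we may take $\eta=0$ and $\beta=1/p$.

For assumption 3, let $J(a)=\int_0^\infty\psi(a\theta^{1-p})\,\theta^{p-1}d\theta$. Then $J(0)=0$ and
$$J'(a)=\int_0^\infty\ln(1+a\theta^{1-p})\,d\theta=\frac{\pi\,a^{1/(p-1)}}{\sin\frac\pi{p-1}} .$$
Thus $J(a)=\kappa a^q$, where $\kappa=\pi/\big(q\sin\frac\pi{p-1}\big)$, and so $\sum_iJ(|w_i|)\le\kappa$. Since $2(1+2/p)\kappa=C_p$, the first claim follows.

The training error of $R(\mathbf w)$ is at most $\hat e_\gamma(\mathbf w)+\epsilon$. The second claim is therefore Lemma 3.2 with $L=(I-yh(\mathbf x))/2$. ∎

### 3.2 Further results

Theorem 3.1 applies well beyond Schatten norms. Call a set of examples *$\gamma$-shattered* if each labeling is realized with margin at least $\gamma$ by some weight matrix.

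**Theorem 3.3** *For any norm as in Section 2.1, let $d$ be the largest number of diagonal examples which are $\gamma/4$-shattered. Then the conclusions of Theorem 2.1 hold with $17\,d(d+1)$ in place of $C_p$.*

**Proof.** Put $\alpha=\gamma/4$. We begin with a disjointness argument in the spirit of Dor [7]. Let $\mathcal U$ be a compact set of nonnegative vectors in $\mathbb R^N$, each with sum at most 1. Suppose that at most $n$ members can have mass at least $\alpha$ on pairwise disjoint sets of coordinates. We claim there is a vector $a\ge0$ with
$$\sum_ia_i\le n,\qquad \sum_i(z_i-a_i)_+\le\alpha\quad\text{for all }z\in\mathcal U.\tag{6}$$

Choose a finite $J\subseteq\mathcal U$ maximizing $\sum_i\max_{z\in J}z_i-\alpha|J|$, where an empty maximum is 0. A maximizer exists by compactness, because $N$ members suffice to attain all the coordinate maxima. Let $a_i=\max_{z\in J}z_i$. Adding a member does not improve $J$, which gives the second part of (6). Removing a member does not improve $J$ either, so each member has mass at least $\alpha$ on the coordinates where it is strictly largest. These sets are disjoint. Hence $|J|\le n$, which gives the first part.

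We apply (6) twice.

*Fix $\mathbf w$*, and let $\mathcal U=\{(|w_ix_i|)_i:\|x\|\le1\}$. Suppose that vectors $x^l$ give mass at least $\alpha$ to disjoint sets $A_l$. The diagonal examples $|x^l|1_{A_l}$ are then $\alpha$-shattered by the weights $\sum_ly_l|w|1_{A_l}$. So (6) holds with a vector $a$ of sum at most $d$.

*Fix $\mathbf x$*, and let $\mathcal U=\{(|w_jx_j|)_j:\|w\|_*\le1\}$. Suppose that $2^{d+1}$ vectors $w^y$, indexed by $y\in\{\pm1\}^{d+1}$, give mass at least $\alpha$ to disjoint sets $A_y$. The $d+1$ examples $\sum_yy_l|x|1_{A_y}$ are then $\alpha$-shattered by the weights $|w^y|1_{A_y}$, which is impossible. So (6) holds with a vector $b$ of sum at most $\Lambda=2^{d+1}-1$.

Let $\Xi=(0,1)^2$, let $\nu$ be area divided by $\Lambda$, and use two families of rectangles:
$$f_i(\theta,t)=\Lambda\cdot1\{\theta|w_i|<a_i,\ t<|w_i|\},\qquad B_j=\{(\theta,t):\theta<|x_j|,\ t|x_j|<b_j\}.$$
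Their areas are at most $a_i$ and $b_j$. Thus we may take $\beta=1$. Since $\psi(\Lambda)\le\Lambda\ln(1+\Lambda)$, we may take $\kappa=d(d+1)\ln2$.

Write $s=|w_ix_j|$. If $s=0$ then $c_{ij}=0$. Otherwise $c_{ij}=s\min(1,a_i/s)\min(1,b_j/s)$. In both cases
$$0\le s-c_{ij}\le(s-a_i)_++(s-b_j)_+ .$$
Both unit balls are permutation invariant, so (6) gives assumption 1 with $\eta=2\alpha=\gamma/2$. Theorem 3.1 and Lemma 3.2 complete the proof, since $24\ln2<17$. ∎

In the other direction, shattering limits even a matrix prior. The next lemma is a form of Nayak's bound for random access codes [17].

**Lemma 3.4** *Given any matrix prior and any $\mathbf x_1,\dots,\mathbf x_d$, there is a labeling such that every posterior with average error at most $\epsilon$ on these examples has $\mathrm{KL}(R)\ge d\,\mathrm{kl}(\epsilon\|\frac12)$.*

**Proof.** Let $\tanh\lambda=1-2\epsilon$ and $G=\lambda\sum_ty_th(\mathbf x_t)$, with uniformly random labels. By (4), some labeling has $E_P\,\tau(e^G)\le\cosh^d\lambda$. Then (5) gives
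$$\mathrm{KL}(R)\ge d\big(\lambda(1-2\epsilon)-\ln\cosh\lambda\big)=d\,\mathrm{kl}(\epsilon\|\tfrac12).\qquad∎$$

This shows that the order $p/\gamma^2$ in Theorem 2.1 is optimal for $\gamma\le1/4$. Let $M$ be the largest odd integer not exceeding $1/(12\gamma^2)$, and let $d=\lfloor p\rfloor M\ge\lfloor p\rfloor/(36\gamma^2)$. Index the coordinates by $\sigma\in\{\pm1\}^d$, and take $\mathbf x_t=2^{-d/p}\operatorname{diag}(\sigma_t)$.

By symmetry, the weight matrix norming $\sum_ty_t\mathbf x_t$ has the same margin $(E|\sum_t\sigma_t|^p)^{1/p}/d$ on all $d$ examples. Split the signs into $\lfloor p\rfloor$ groups of size $M$. With probability at least $2^{-p}$ all group sums are positive, and on this event each has conditional mean at least $\sqrt{M/3}$ by Khintchine's inequality. The margin is therefore at least $1/\sqrt{12M}\ge\gamma$, so the examples are $\gamma$-shattered.

## 4 Ordinary Priors Are Exponentially Weaker

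Only $O(p/\gamma^2)$ examples can be shattered, so Lemma 3.4 cannot give Theorem 2.2. Instead we build about $\gamma^{-p}$ kinds of example whose labels *look* independent to every ordinary classifier.

### 4.1 Proof of Theorem 2.2

The examples are signed matchings, as in [9], but spread over many blocks at hidden locations. We work with non-symmetric $M\times M$ matrices, which is allowed when $N\ge2M$.

Choose a rational $\rho<1$ with $\rho^{1/q}k^{-1/p}\ge\gamma$. Take a large integer $r$ such that $\rho n$ is an integer, where $n=rk$. For each block $b\in\{1,\dots,r\}$, independently choose:

- row addresses $\mathrm{row}(b,i)$ and column addresses $\mathrm{col}(b,j)$ for $i,j\in\mathbb Z_k$, independent and uniform in $\{1,\dots,M\}$;
- a $k\times k$ sign matrix $s_b$, the outer product of two independent uniform sign vectors.

An *entry* is an element of $\Omega=\{1,\dots,M\}^2\times\{\pm1\}$. For $t\in\mathbb Z_k$, the $t$-th cyclic diagonals of all the blocks form a list of $n$ entries,
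$$Y^t=\big(\mathrm{row}(b,i),\ \mathrm{col}(b,i+t),\ s_b(i,i+t)\big)_{b,i}.$$
Each $Y^t$ is uniform on $\Omega^n$.

For a list $Y$ and a set $A$ of $\rho n$ positions, let $\mathbf x(Y_A)$ be the matrix containing the selected entries, scaled by $(\rho n)^{-1/p}$. If two selected entries share a row or a column, set $\mathbf x(Y_A)=0$ instead. Its Schatten $p$-norm is at most 1. The distribution $D$ draws $t$, $A$ and $y$ uniformly and outputs $(y\,\mathbf x(Y^t_A),\,y)$.

Call the construction *good* if the row addresses are distinct and the column addresses are distinct. This has probability at least $1-n^2/M$. In that case, let $\mathbf w$ contain all the blocks $s_b$ at their addresses, scaled by $1/(kr^{1/q})$. Each block has rank one, so $\mathbf w$ has $r$ nonzero singular values, all equal to $r^{-1/q}$. It is thus a weight matrix, and its margin on every example is
$$\frac{(\rho n)^{1/q}}{k\,r^{1/q}}=\rho^{1/q}k^{-1/p}\ge\gamma .$$

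For an ordinary classifier $h$, define
$$H(Y)=E_A\,g_A(Y),\qquad g_A(Y)=\tfrac12\big(h(\mathbf x(Y_A))-h(-\mathbf x(Y_A))\big).$$
The error of $h$ under $D$ is $\frac12-\frac1{2k}\sum_tH(Y^t)$. The function $H$ is bounded by 1, symmetric in the positions, and odd under negating all signs.

**Lemma 4.1** *There is a constant $C$, depending only on $k$ and $\rho$, such that for every $h$ and every nonempty $J\subseteq\mathbb Z_k$,*
$$\Big|E\prod_{t\in J}H(Y^t)\Big|\le Cr^{-1/3}.$$

The proof replaces one block at a time, as in invariance principles [16]. Parity constraints along cycles play a related role in [11].

**Proof.** The value of $C$ may change from line to line.

*Small influences.* Let $H=\sum_UH_U$ be the Efron–Stein decomposition on $\Omega^n$. Its terms are orthogonal, and $H_U$ depends only on the positions in $U$ and has mean zero in each. The component $(g_A)_U$ vanishes unless $U\subseteq A$, an event of probability at most $\rho^{|U|}$. Cauchy–Schwarz gives $\|H_U\|_2^2\le\rho^{|U|}E_A\|(g_A)_U\|_2^2$, and hence $\sum_U\rho^{-|U|}\|H_U\|_2^2\le1$. By symmetry, for positions $a\ne a'$,
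$$\sum_{U\ni a}\|H_U\|_2^2\le\frac Cn,\qquad\sum_{U\ni a,a'}\|H_U\|_2^2\le\frac C{n^2}.\tag{7}$$

*Replacing blocks.* Call a block *free* if its $k^2$ signs are independent and uniform. Each $Y^t$ remains uniform when some blocks are free. If all are free, the lists are independent given the addresses, and the expectation in the lemma is zero because $H$ is odd. It suffices to show that freeing one block $b$ changes the expectation by at most $Cr^{-4/3}$, whichever other blocks are free.

View the cells of block $b$ as the edges of a complete bipartite graph. The rank one sign matrices form a subgroup of $\{\pm1\}^{k\times k}$. Their law has density $\sum_\Gamma\chi_\Gamma$ with respect to the free law. Here $\chi_\Gamma$ is the product of the signs in $\Gamma$, and $\Gamma$ ranges over the edge sets with all degrees even. The change is therefore a sum of at most $2^{k^2}$ terms
$$E\Big[\chi_\Gamma\prod_{t\in J}H(Y^t)\Big],\qquad\Gamma\neq\emptyset,$$
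each computed with block $b$ free.

Let $\Gamma_t$ be the part of $\Gamma$ on diagonal $t$. The term vanishes if $\Gamma_t\ne\emptyset$ for some $t\notin J$. Otherwise it equals $E\prod_{t\in J}\phi_t$, where $\phi_t$ is the average of $\chi_{\Gamma_t}H(Y^t)$ over the signs on diagonal $t$ of block $b$. This averaging is an $L_2$ contraction which removes every $H_U$ with $\Gamma_t\not\subseteq U$. So $|\phi_t|\le1$, and by (7),
$$\|\phi_t\|_2\le Cn^{-1/2}\ \text{ if }|\Gamma_t|\ge1,\qquad\|\phi_t\|_2\le Cn^{-1}\ \text{ if }|\Gamma_t|\ge2 .$$
The graph $\Gamma$ contains a cycle of length at least four. Each diagonal is a matching, so $\Gamma$ meets at least two diagonals. If some $|\Gamma_t|\ge2$, Cauchy–Schwarz bounds the term by $Cn^{-3/2}$, which is enough.

*One edge per diagonal.* In the remaining case, take four consecutive edges $e_1,\dots,e_4$ of the cycle. They lie on different diagonals, and we rename their factors $\phi_1,\dots,\phi_4$. The term is at most $E|\phi_1\phi_2\phi_3\phi_4|$ in absolute value.

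Select $\ell=\lceil r^{1/3}\rceil$ blocks including $b$, and let $W$ be all the data of the other blocks. For the list $Y$ containing $e_j$, in which $e_j$ has sign $s(e_j)$, put
$$\bar\phi_j=E[\phi_j\mid W,\text{ addresses of }e_j]=E[s(e_j)H(Y)\mid W,\text{ addresses of }e_j].$$
Then $|\bar\phi_j|\le1$ and $\|\bar\phi_j\|_2\le Cn^{-1/2}$. We also have
$$\|\phi_j-\bar\phi_j\|_2^2\le\frac{C\ell}{n^2},\qquad E[\bar\phi_j^2\mid W]\le\frac1{k\ell}.\tag{8}$$
For the first bound, $H_U$ contributes to $\phi_j-\bar\phi_j$ only when $U$ contains the position of $e_j$ and another of the $k\ell$ selected positions, so (7) applies. For the second, condition on $W$. Then $s(e_j)\bar\phi_j$ is the projection of $H$ onto the functions of that one entry which are odd in its sign. The $k\ell$ selected positions give orthogonal subspaces of this kind, and the projections have equal norms by symmetry. Bessel's inequality and $|H|\le1$ give the bound.

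Now replace the four factors $\phi_j$ by $\bar\phi_j$, one at a time. By Cauchy–Schwarz and (8), this costs at most $C\sqrt\ell\,n^{-3/2}$.

The edges $e_1$ and $e_3$ share no vertex, so $\bar\phi_1$ and $\bar\phi_3$ are independent given $W$. By (8),
$$E\,\bar\phi_1^2\bar\phi_3^2\le\frac{E\bar\phi_3^2}{k\ell}\le\frac C{n\ell}.$$
The same holds for $e_2$ and $e_4$. Cauchy–Schwarz gives $E|\bar\phi_1\bar\phi_2\bar\phi_3\bar\phi_4|\le C/(n\ell)$. Both this quantity and the replacement cost are at most $Cr^{-4/3}$. ∎

To finish the proof of Theorem 2.2, let $\tanh\lambda=1-2\epsilon$. Use $e^{\lambda H}\le\cosh\lambda+H\sinh\lambda$ and expand the product over $t$. For $r$ large enough, Lemma 4.1 gives
$$E\exp\Big(\lambda\sum_tH(Y^t)\Big)\le(1+2^kCr^{-1/3})\cosh^k\lambda\le\tfrac43\cosh^k\lambda$$
for every $h$. Take $M\ge3n^2$, so that the construction is good with probability at least $2/3$. Averaging over $h\sim P$, we find a good outcome with
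$$E_P\exp\Big(\lambda\sum_tH(Y^t)\Big)\le2\cosh^k\lambda .$$
Fix the corresponding $D$. If $e_Q\le\epsilon$, then (5) gives
$$\mathrm{KL}(Q\|P)\ge k\lambda(1-2\epsilon)-k\ln\cosh\lambda-\ln2=k\,\mathrm{kl}(\epsilon\|\tfrac12)-\ln2.\qquad∎$$

### 4.2 Matching upper bounds

We use the Gaussian construction of [12], with a shift in place of rectification. Suppose $\Phi$ maps examples into the unit ball of a real Hilbert space, and a unit vector $u$ has $y\langle u,\Phi(\mathbf x)\rangle\ge\gamma'$ on the examples of interest. Take a standard Gaussian weight vector as the prior, and shift it by $\mu u$. The divergence is $\mu^2/2$, and the error on each such example is at most $e^{-\mu^2\gamma'^2/2}$. Error $\epsilon$ therefore costs $\ln(1/\epsilon)/\gamma'^2$.

The first lemma shows that $\gamma^{-p}$ is the right order for ordinary priors. It is an instance of interpolation with a Hilbert space, as studied by Pisier [18].

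**Lemma 4.2** *In the Schatten $p$ case with $p>2$, an ordinary prior achieves error at most $\epsilon$ on all examples of margin at least $\gamma$, with divergence $\gamma^{-p}\ln(1/\epsilon)$.*

**Proof.** We use the following form of the three lines theorem ([4, Lemma 4.3.2], applied to Schatten classes). Let $\theta=2/p$. There is a probability measure $\omega$ on $\mathbb R$ such that every matrix function $F$ which is bounded and continuous on $0\le\operatorname{Re}z\le1$, and analytic inside, satisfies
$$\|F(\theta)\|_p\le\sup_s\|F(is)\|_\infty^{1-\theta}\Big(\int\|F(1+is)\|_2\,d\omega(s)\Big)^\theta .$$
Let $\mathbf x^{[z]}=\operatorname{sign}(\mathbf x)|\mathbf x|^{pz/2}$, with zero eigenvalues kept at zero. Let $\Phi(\mathbf x)$ be the function $s\mapsto\mathbf x^{[1+is]}$ in matrix-valued $L_2(\omega)$, viewed as a real Hilbert space. Then $\Phi$ is odd and $\|\Phi(\mathbf x)\|^2=\operatorname{tr}|\mathbf x|^p\le1$.

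Take examples of margin at least $\gamma$ and convex coefficients $a_t$, and put $F(z)=\sum_ta_ty_t\mathbf x_t^{[z]}$. We have $\|F(\theta)\|_p\ge\operatorname{tr}(\mathbf wF(\theta))\ge\gamma$ and $\|F(is)\|_\infty\le1$. Hence $\|\sum_ta_ty_t\Phi(\mathbf x_t)\|\ge\gamma^{p/2}$.

The closed convex hull of all these vectors $y\Phi(\mathbf x)$ is therefore at distance at least $\gamma^{p/2}$ from the origin. The direction of its nearest point has margin $\gamma'=\gamma^{p/2}$. ∎

For fixed $\gamma<1$, the two kinds of prior thus cost $O(p)$ and $e^{\Theta(p)}$. No norm gives a gap beyond exponential. The argument is the one used to remove entanglement from communication protocols [19, 3].

**Lemma 4.3** *Suppose a matrix prior achieves error at most $1/4$ on all examples of margin at least $\gamma$, with divergence at most $K$. Then an ordinary prior achieves error at most $\epsilon$ on them, with divergence $16e^{4(K+1)}\ln(1/\epsilon)$.*

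**Proof.** Let $\Lambda=e^{4(K+1)}$, and obtain $R'$ from $R$ by setting its eigenvalues above $\Lambda$ to zero. Since $r\ln r\ge-1$, we have $E_P\,\tau(R-R')\le(K+1)/\ln\Lambda=1/4$.

Use the inner product $\langle A,B\rangle=E_P\,\tau(AB)$ and the features $\Phi(\mathbf x)=h(\mathbf x)$, which have norm at most 1. Then $\|R'\|^2\le\Lambda$, and $y\langle R',\Phi(\mathbf x)\rangle\ge\frac12-\frac14$ on the examples in question. So we may take $\gamma'=1/(4\sqrt\Lambda)$. ∎

## 5 Matrix Margin Implies Margin Bound

Both derandomizations in [12] carry over to the matrix prior. They give bounds on $\mathbf w$ itself, in which no matrix classifier appears.

**Theorem 5.1** *In the Schatten $p$ case with $p>2$, the posterior of Theorem 2.1 satisfies $e(\mathbf w)\le2e_{R(\mathbf w)}$. Moreover,*
$$\Pr_{S\sim D^m}\left(\forall\mathbf w:\ \mathrm{kl}\big(\hat e_\gamma(\mathbf w)+\epsilon\,\|\,(1-\epsilon)e(\mathbf w)\big)\le\frac{\frac{9C_p}{\gamma^2}\ln\frac1\epsilon+\ln\frac{m+1}\delta}m\right)\ge1-\delta .$$

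**Proof.** Here $\eta=0$. If the margin is at most 0, then by (3) the count for the wrong label has mean at least that of the count for the right label. The stochastic classifier then errs with probability at least $1/2$, which proves the first claim.

For the second, run the construction with $T=18\gamma^{-2}\ln(1/\epsilon)$. Let $L(\mathbf x,y)$ be the projection onto the eigenspaces of $yV(\mathbf x)$ with eigenvalue at most $T\gamma/2$. By (2) and (3), the signed vote is a difference of Poisson counts with mean $Ty\operatorname{tr}(\mathbf{wx})$ and variance at most $2T$. Bernstein's inequality bounds the probability of a deviation of $T\gamma/2$ in a given direction by
$$\exp\left(-\frac{(T\gamma/2)^2}{4T+T\gamma/3}\right)\le\epsilon .$$
Hence $\hat\ell_R\le\hat e_\gamma(\mathbf w)+\epsilon$ and $\ell_R\ge(1-\epsilon)e(\mathbf w)$. By (1), $\mathrm{KL}(R)\le T\kappa\le TC_p/2$. Now apply Lemma 3.2. ∎

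### 5.1 Discussion & Open Problems

The matrix prior succeeds because its divergence can be computed in the eigenbasis of the weights while its vote is computed in the eigenbasis of the example. Theorem 2.2 shows that an ordinary prior pays exponentially in $p$ to imitate this.

Several gaps remain. Our proof of Theorem 2.2 needs dimension exponential in $k^2$, and we have not determined the cost of ordinary priors in moderate dimension. The constant $C_p$ grows like $1/(p-2)$ as $p$ approaches 2, although Lemma 4.2 behaves well there. Finally, Larsen and Schalburg [13] found the tight dependence on the margin error rate for Euclidean margins, and it would be useful to derive its Schatten analogue from this prior with small constants.
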